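# When Quantization Is Not Optimal: Additive Channels at Low Noise and a Phase Transition for Generalized Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a peak amplitude constraint force the capacity-achieving input of an additive channel to be discrete? We show that at low noise it does not, for two broad classes of noise. The first consists of bounded densities with light, regular tails whose characteristic function decays polynomially without oscillating. For such noise, in any dimension and under a peak constraint or a smooth coercive cost, the optimal input puts all but a vanishing part of its mass on an open set where it has a smooth positive density. It follows that for noise proportional to $\exp(-|z|^\gamma)$, $0<\gamma<\infty$, on an interval with a power-law cost, the optimal input is discrete at every noise level if and only if $\gamma$ is an even integer. The second class consists of the densities that are positive and $C^2$ on a closed interval and vanish outside it. Under a peak constraint and a smooth cost, the uniform density is the only one of them whose optimal input can be discrete at arbitrarily low noise.

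## I. Introduction

Smith [2] proved that a peak amplitude (PA) constraint makes the capacity-achieving input of the Gaussian channel discrete. His argument extends to many channels with analytic noise densities [3]–[5], and for Gaussian noise even the asymptotic number of mass points is now known [7]. Oettli [6] found discrete optimal inputs for piecewise constant noise as well. Optimal inputs with a continuous part have mostly come from closed-form solutions. Examples are exponential noise under a mean or a PA constraint [8], [9], and uniform noise under a power constraint [10].

Stapmanns, Eilers, Dias, Kühn and Pfister [1] found a phase transition for uniform noise with a PA constraint. A concave cost gives a discrete input, whereas an active strictly convex cost gives full support. They ask whether transitions also occur for noise proportional to $\exp(-|z|^\gamma)$ with $\gamma<\infty$, a family studied under moment constraints in [11]. They also ask how far the hardness of the constraint is responsible for discreteness, and they propose the problem in higher dimensions. For non-analytic noise, neither Smith's argument nor a closed form is available in general.

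We show that a single power-type singularity in an otherwise smooth, light-tailed noise density destroys discreteness at low noise, however mild the singularity is. Within the smooth constraints that we consider, neither the curvature of the cost nor the hardness of the constraint matters. For every $\gamma$ that is not an even integer, this gives a phase transition driven by the noise level. We also show that the discrete phase of [1] and [6] disappears at low noise when the flat top of the uniform density is replaced by any other positive $C^2$ profile.

Our main tool treats the optimality conditions as an obstacle problem for a nonlinear, nonlocal operator, and proves that the slack vanishes identically on open sets. Such "dead cores" were obtained for second-order variational inequalities by Brézis [12], and for differential operators of arbitrary order by Bernis [13], using energy and interpolation inequalities. We follow that principle, with De Giorgi's iteration [14], Nash's interpolation argument [15] and a hypoelliptic parametrix [16]. We handle nonlocality by absorbing its effect into a smooth background at each step.

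## II. Problem statement

We consider the channel
$$Y=X+\sigma N,\qquad X\in\overline\Omega\subseteq\mathbb R^d,\qquad \mathbb E\,c(X)\le\bar c, \tag{1}$$
where $N$ is independent of $X$ and has density $k$. Maximizing $I(X;Y)$ amounts to maximizing the entropy $h(Y)$. We write $P_\sigma$ for any maximizer and $p_Y$ for its output density. All data except $\sigma$ are fixed.

Throughout, $\langle z\rangle=1+|z|$, $k_\sigma(z)=\sigma^{-d}k(z/\sigma)$ and $\hat k(\xi)=\int e^{-i\xi\cdot z}k(z)\,dz$. The operator $K$ is convolution with $k$, and $K^*$ is its adjoint. We write $B_R=B(0,R)$, and $|S|$ for Lebesgue measure. Constants $C$ may change from line to line, and $0\cdot\infty=0$.

**Assumption 1 (Constraints).** The set $\Omega$ is nonempty and open, and $|\partial\Omega|=0$. The cost $c$ is continuous on $\overline\Omega$ and $C^\infty$ on $\Omega$, and $\min c=0<\bar c$. Moreover:

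1. $c(x)\ge|x|^a$ for some $a>0$ and all large $|x|$. This is void if $\Omega$ is bounded.
2. With $\Delta(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\}$, each function $\Delta^{|\beta|}\partial^\beta c$ is bounded on bounded sets.

This includes the cost $x^\alpha$ on $(0,1)$ used in [1] and the soft constraint $x^\alpha+x^{\alpha'}$ on $(0,\infty)$, for positive exponents. It also includes an average power constraint on $\mathbb R^d$, and a pure PA constraint ($c=0$) on any convex body, such as an $L_1$ ball.

**Assumption 2 (Noise).** The density $k$ is bounded, decays faster than every power, and is bounded away from zero on some ball. For some $z_0$ and $M$, on each connected component of $\{|z|>z_0\}$ either $k\equiv0$ or $k(z)\ge e^{-|z|^M}$.

Both assumptions are in force from now on.

**Definition 3.** The noise is *hypoelliptic* if there are $s,\xi_0>0$ and $0<\delta\le1$ such that, for $|\xi|\ge\xi_0$ and all $\beta$,
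$$|\hat k(\xi)|\ge|\xi|^{-s},\qquad|\partial^\beta\hat k(\xi)|\le C_\beta|\xi|^{-\delta|\beta|}\,|\hat k(\xi)|. \tag{2}$$
It is *sharp-edged* if $d=1$ and $k$ is positive and $C^2$ on $[0,1]$ and zero elsewhere.

A hypoelliptic $\hat k$ may have zeros in $|\xi|<\xi_0$. Translating the noise does not affect $P_\sigma$, so the singular point in the next lemma can lie anywhere.

**Lemma 4 (Densities with one singular point).** *Let $k$ be smooth off the origin, with all derivatives decaying faster than every power. Suppose that near the origin $k$ differs from a smooth function by $k_0+k_1$. Here $k_0$ is smooth off the origin and positively homogeneous of degree $\gamma\ge0$, and $|\partial^\beta k_1|\le C_\beta|z|^{\gamma'-|\beta|}$ for some $\gamma'>\gamma$. If $\hat k_0$ has no zero in $\mathbb R^d\setminus\{0\}$, then the noise is hypoelliptic. For $d=1$ this condition holds whenever $k_0$ is not a polynomial.*

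The proof is in Appendix B. The lemma covers Laplace, exponential, half-normal and Rayleigh noise, and gamma and Weibull noise of shape at least one. It covers a mixture of any one of these with a Gaussian. In every dimension it covers $k\propto e^{-|z|^\gamma}$ when $\gamma$ is not an even integer, since the Fourier transform of $|z|^\gamma$ is then a nonzero multiple of $|\xi|^{-d-\gamma}$ off the origin.

## III. Results

### A. Capacity-achieving input distribution

We begin with Smith's conditions [2], supplemented by bounds that are uniform in $\sigma$. The proof is in Appendix A.

**Lemma 5 (Optimality conditions).** *A maximizer $P_\sigma$ exists for every $\sigma>0$. There is $\lambda\ge0$ with $\lambda(\mathbb Ec(X)-\bar c)=0$ such that $P_\sigma$ maximizes $h(Y)-\lambda\mathbb Ec(X)$ among all laws of finite cost on $\overline\Omega$. If $F$ denotes this maximum, then*
$$H(x):=-\int k_\sigma(y-x)\log p_Y(y)\,dy\le F+\lambda c(x)\quad\text{on }\overline\Omega, \tag{3}$$
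*with equality $P_\sigma$-almost everywhere. Uniformly in $\sigma\le1$ and $x$,*
$$\lambda+|F|\le C,\quad P_\sigma(B(x,\sigma))\le C\sigma^d,\quad p_Y\le C,\quad\lim_{T\to\infty}\lambda\int_{|x|>T}c\,dP_\sigma=0. \tag{4}$$

**Definition 6.** The *continuous phase* $G_\sigma$ is the largest open subset of $\Omega$ on which $P_\sigma$ has a strictly positive $C^\infty$ density. We write $g$ for the density of maximal entropy on $\Omega$ subject to $\int cg\le\bar c$. Its existence is shown in Appendix C.

**Theorem 7 (Main Theorem).** *Under Assumptions 1 and 2, the following holds.*

**I.** *If the noise is hypoelliptic, then as $\sigma\to0$,*
$$P_\sigma(G_\sigma)\to1\qquad\text{and}\qquad|S\setminus G_\sigma|\to0\ \text{ for every compact }S\subset\Omega.$$

**II.** *Suppose in addition that $\hat k$ has no real zero. For every bounded $S\subseteq\Omega$ and $\varepsilon>0$ there is $L$ with the following property. Each $x\in S$ with $\Delta(x)\ge L\sigma$ lies in $G_\sigma$, and the density of $P_\sigma$ at $x$ is within $\varepsilon$ of $g(x)$. Hence $P_\sigma\to g\,dx$ in total variation. If $\Omega$ is bounded and convex, then $1-P_\sigma(G_\sigma)=O(\sigma)$.*

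**III.** *Let the noise be sharp-edged and $\Omega=(0,1)$. Let $S_0=[0,1]\cap(\sigma\mathbb Z\cup(1+\sigma\mathbb Z))$ be the grid of [1], [6].*

- *(a) For every $\sigma$, $P_\sigma$ is absolutely continuous on $[0,1]\setminus S_0$.*
- *(b) If $k(0)\ne k(1)$ or $k'(0)\ne k'(1)$, then $P_\sigma(S_0)\to0$ as $\sigma\to0$.*
- *(c) If $k$ is not constant on $[0,1]$, then $P_\sigma$ has a nonzero absolutely continuous part for all sufficiently small $\sigma$.*

Case IIIb applies to every non-uniform log-concave sharp-edged density, for example a truncated Gaussian.

To prove the theorem we view the channel at the scale of the noise. We first show that the output is nearly constant at that scale. We then show that, for hypoelliptic noise, a nearly constant output forces exact equality in (3) on open sets.

**Definition 8.** The *magnification* at $x_0\in\overline\Omega$ consists of
$$\mu(B)=e^{F+\lambda c(x_0)}\sigma^{-d}P_\sigma(x_0+\sigma B),\qquad p=K\mu,\qquad V(x)=\lambda\big(c(x_0+\sigma x)-c(x_0)\big). \tag{5}$$
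Thus $p(y)=e^{F+\lambda c(x_0)}p_Y(x_0+\sigma y)$, and (3) becomes
$$v:=K^*\log p+V\ge0\ \text{ on }\sigma^{-1}(\overline\Omega-x_0),\qquad v=0\ \ \mu\text{-a.e.} \tag{6}$$
A sequence of noise levels and centers $(\sigma_n,x_n)$ is *interior* if $x_n$ is bounded and $\Delta(x_n)/\sigma_n\to\infty$. It is *flat* if, in addition, $\log p_n\to0$ in $L^1_{\rm loc}(\mathbb R^d)$.

For $\sigma\le1$ and centers in a bounded set, (4) gives $p\le C$ and $\mu(B(x,1))\le C$ for all $x$. Along an interior sequence, (6) eventually holds on every fixed ball, and $V_n\to0$ there with all derivatives.

**Lemma 9 (Flatness of the output).**

1. *As $\sigma\to0$, $\Lambda_\sigma:=\log p_Y+F+\lambda c\to0$ in $L^1_{\rm loc}(\Omega)$. Also $e^{-F-\lambda c}\to g$ uniformly on bounded subsets of $\Omega$, $p_Y\to g$ in $L^1(\mathbb R^d)$, and $P_\sigma\to g\,dx$ weakly.*
2. *If the noise is hypoelliptic and $\hat k$ has no real zero, then every interior sequence is flat.*

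**Lemma 10 (Flatness forces a density).** *Let the noise be hypoelliptic. Every flat sequence has a subsequence along which $\mu_n\to\rho\,dx$ vaguely, where $\rho\ge0$ is bounded and real analytic and $K\rho=1$. If $\hat k$ has no real zero, then $\rho\equiv1$. For each compact $S\subset\{\rho>0\}$ and all large $n$, the measure $\mu_n$ has a positive $C^\infty$ density near $S$. These densities converge to $\rho$ uniformly on $S$.*

The two lemmas are proved in Appendices C and D.

*Proof of Case I.* Let $\sigma_n\to0$ and let $S\subset\Omega$ be compact. The magnification at $x_0$ satisfies $\log p(y)=\Lambda_\sigma(x_0+\sigma y)-V(y)$. By Lemma 9,
$$\int_S\int_{B_R}|\Lambda_{\sigma_n}(x_0+\sigma_ny)|\,dy\,dx_0\to0\qquad\text{for every }R.$$
After passing to a subsequence, $(\sigma_n,x_0)$ is therefore flat for almost every $x_0\in S$.

Let $\omega_n$ be the restriction of $P_{\sigma_n}+dx$ to the complement of $G_{\sigma_n}$. We claim that $\sigma_n^{-d}\omega_n(B(x_0,\sigma_n))\to0$ for each such $x_0$. It suffices to check this along the subsequences given by Lemma 10. Put $Z_\varepsilon=\overline{B_1}\cap\{\rho\le\varepsilon\}$. For large $n$, the magnified continuous phase contains $B_1\setminus Z_\varepsilon$, and
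$$\limsup_n\,(\mu_n+dx)(Z_\varepsilon)\le(1+\varepsilon)|Z_\varepsilon|.$$
The right side tends to zero with $\varepsilon$, because $\rho$ is analytic and not identically zero. This proves the claim.

The quantities in the claim are bounded by (4). Integrating over $x_0$ gives $\omega_n(S')\to0$ for every compact $S'$ in the interior of $S$. The set $S$ and the sequence were arbitrary. Since $P_\sigma\to g\,dx$ weakly, compact subsets of $\Omega$ carry mass arbitrarily close to one. Both assertions follow. ∎

*Proof of Case II.* If no $L$ works, there are counterexamples $(\sigma_n,x_n)$ with $\Delta(x_n)\ge n\sigma_n$. This sequence is flat by Lemma 9, and Lemma 10 applies with $\rho\equiv1$. Along a subsequence, therefore, $x_n\in G_{\sigma_n}$ and the density at $x_n$ equals
$$e^{-F-\lambda c(x_n)}(1+o(1))=g(x_n)+o(1).$$
This is a contradiction. Convergence in total variation follows from Scheffé's argument. For bounded convex $\Omega$, the set $\{x\in\overline\Omega:\Delta(x)<L\sigma\}$ is covered by $O(\sigma^{1-d})$ balls of radius $\sigma$. It has mass $O(\sigma)$ by (4). ∎

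*Proof of Case IIIa.* We use difference quotients along deformations that respect the two edges. Measure lengths in units of $\sigma$, so that the optimal law $P$ lives on $[0,A]$ with $A=1/\sigma$. Let $\chi$ be smooth, $1$-periodic and zero near $\mathbb Z\cup(A+\mathbb Z)$. For small $t$, the map $\Phi_t(x)=x+t\chi(x)$ is an increasing diffeomorphism. It preserves $[0,A]$ and commutes with unit translations. Hence $\Phi_t(y)-\Phi_t(x)\in[0,1]$ exactly when $y-x\in[0,1]$.

Let $p_t$ be the output density of the input $\Phi_t(X)$. Since $k$ is $C^2$ and bounded below on $[0,1]$, Taylor's formula gives
$$\tilde p_t(y):=\Phi_t'(y)\,p_t(\Phi_t(y))=\Phi_t'(y)\int k\big(\Phi_t(y)-\Phi_t(x)\big)P(dx)=p_0(y)\big(1+t\phi(y)+O(t^2)\big)$$
uniformly in $y$, with $\phi$ bounded. From $h(p_t)=h(\tilde p_t)+\int\tilde p_t\log\Phi_t'$ we obtain
$$h(p_t)+h(p_{-t})=2h(p_0)+O(t^2).$$

The equal mixture of the inputs $\Phi_{\pm t}(X)$ changes the cost by $O(t^2)$. Lemma 5 therefore gives $h\big((p_t+p_{-t})/2\big)\le h(p_0)+O(t^2)$. The function $-u\log u$ is uniformly concave on $[0,\max k]$, so $\|p_t-p_{-t}\|_2=O(t)$.

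The distributional limit of $(p_{-t}-p_t)/2t$, which is $k'*(\chi P)$, thus belongs to $L^2$. Now $k'$ is $k(0)\delta_0-k(1)\delta_1$ plus a bounded function, so
$$k(0)\,\chi P-k(1)\,(\chi P)(\cdot-1)\in L^2.$$
Since $\chi P$ vanishes on $(-\infty,0]$, induction over unit intervals gives $\chi P\in L^2$. We can choose $\chi$ nonzero at any given point off the grid, which proves the claim. ∎

*Proof of Case IIIb.* Let $\eta$ be continuous and $l\ne0$ an integer. Lemma 9 and the Riemann–Lebesgue lemma give $\mathbb E[\eta(Y)e^{-2\pi ilY/\sigma}]\to0$. As $|Y-X|\le\sigma$, independence yields
$$\hat k(2\pi l)\;\mathbb E\big[\eta(X)e^{-2\pi ilX/\sigma}\big]\to0. \tag{7}$$
Two integrations by parts give
$$\hat k(2\pi l)=\frac{k(0)-k(1)}{2\pi il}+\frac{k'(0)-k'(1)}{(2\pi il)^2}+o(l^{-2}),$$
which is nonzero for all large $|l|$. The bound $1_{\mathbb Z}(u)\le J^{-2}\big|\sum_{l=0}^{J-1}e^{2\pi ilu}\big|^2$, applied to each of the two lattices, shows that
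$$P_\sigma(S_0)\le\frac2J\sum_{|l|<J}\big|\mathbb Ee^{-2\pi ilX/\sigma}\big|.$$
By (7), the limit superior is at most $C/J$ for every $J$. ∎

*Proof of Case IIIc.* By Case IIIb we may assume $k(0)=k(1)$. By Case IIIa it suffices to rule out $P_\sigma(S_0)=1$ along a sequence $\sigma\to0$. We first show that such a sequence would satisfy
$$P_\sigma([0,\varepsilon]\setminus\sigma\mathbb Z)\le C(\varepsilon+\sigma)^{3/2}\qquad(0<\varepsilon\le1/4). \tag{8}$$

This is trivial if $A=1/\sigma$ is an integer. Otherwise magnify at $0$ and put $n=\lfloor A\rfloor$. Let $m_j$ be the mass of $\mu$ at $t_j=A-n+j$, for $0\le j\le n$, and let $m_{-1}=0$. The function $p$ is a finite positive combination of translates of $k$. By (6) it is positive almost everywhere on $(0,A+1)$, so its one-sided limits there are positive. At $t_j$ it jumps by $k(0)(m_j-m_{j-1})$, and $p(t_j-)\ge k(0)m_{j-1}$.

Let $J_j$ be the jump of $\log p$ at $t_j$. Up to a continuous function, $v'(x)$ equals $k(0)\big(\log p(x+1)-\log p(x)\big)$. If $j<n$ and $m_j>0$, then $v$ has a minimum at $t_j$, and hence $J_{j+1}\ge J_j$. At the first index with $m_j>0$ we have $J_j>0$. By induction, from that index on $J_j$ is positive and nondecreasing, and $m_j$ is increasing.

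Fix $j\le n/2$ with $m_j>0$. Since $p\le C$, summing the jumps up to $t_j$ gives $m_j\le C(j+1)J_j$. For $l>j$ we have $J_j\le J_l\le(m_l-m_{l-1})/m_j$. Summing over $l$ gives $(n-j)J_j\le C/m_j$. Together these show that $m_j^2\le C(j+1)/n$, and (8) follows by summing over $t_j\le\varepsilon A$.

Since $k$ is not constant, $\hat k(2\pi l)\ne0$ for some $l\ne0$. Take $\eta(x)=(1-x/\varepsilon)_+$ in (7). Using (8),
$$0=\lim\mathbb E\big[\eta(X)\cos(2\pi lX/\sigma)\big]\ge\int\eta g-C\varepsilon^{3/2}\ge\tfrac\varepsilon2\inf_\Omega g-C\varepsilon^{3/2}.$$
By Lemma 9 and (4), $\inf_\Omega g>0$. So this is false for small $\varepsilon$. ∎

### B. Generalized Gaussian noise

We now treat the family proposed in [1]. A budget $\bar c\ge1$ corresponds to the pure PA constraint.

**Theorem 11.** *Let $\Omega=(0,1)$, $c(x)=x^\alpha$ and $k\propto e^{-|z|^\gamma}$, with $\alpha,\gamma,\bar c\in(0,\infty)$.*

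**I.** *If $\gamma$ is an even integer, then $P_\sigma$ has finite support for every $\sigma$.*

**II.** *Otherwise $P_\sigma(G_\sigma)\to1$ and $|G_\sigma|\to1$ as $\sigma\to0$, while $\sigma/C\le P_\sigma(\{0\})\le C\sigma$ for small $\sigma$. If $\gamma<2$, then $G_\sigma\supseteq[L\sigma,1-L\sigma]$ for some $L$, and the singular part of $P_\sigma$ has mass of exact order $\sigma$.*

**III.** *For every $\gamma$, if $\alpha\le1$ and $\sigma$ is sufficiently large, then the support of $P_\sigma$ is $\{0,1\}$.*

*Proof of Case I.* This is Smith's argument; compare [3], [4]. We have $-\log p_Y(y)=(y/\sigma)^\gamma+O(\langle y\rangle^{\gamma-1})$. Hence $H$ extends to an entire function, and $H(x)\sim(x/\sigma)^\gamma$ as $x\to+\infty$.

Suppose that $H=F+\lambda x^\alpha$ on $(0,\infty)$. Then $\alpha=\gamma$ and $\lambda=\sigma^{-\gamma}$. But Jensen's inequality gives
$$H(x)\le C+\sigma^{-\gamma}\,\mathbb E(x+\sigma N-X)^\gamma=\sigma^{-\gamma}\big(x^\gamma-\gamma x^{\gamma-1}\mathbb EX\big)+O(x^{\gamma-2}).$$
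This is a contradiction, since the capacity is positive and therefore $\mathbb EX>0$.

Thus $H-F-\lambda x^\alpha$ is analytic and not identically zero on $(0,\infty)$. As $x\downarrow0$ it is asymptotic to a nonzero multiple of a power of $x$. It has finitely many zeros in $[0,1]$, and (3) concludes the proof. ∎

*Proof of Case II.* The statements on $G_\sigma$ follow from Lemma 4 and Theorem 7. For $\gamma<2$, the density $k$ is a scale mixture of Gaussians by Bernstein's theorem, so $\hat k>0$. The upper bounds on the masses follow from (4). It remains to bound $P_\sigma(\{0\})$ from below.

Since $k'$ is integrable, $H$ is $C^1$. By (3), $H'=\lambda c'\ge0$ holds $P_\sigma$-almost everywhere in $(0,1)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Write $k_\sigma*(\chi P_\sigma)=\chi p_Y+r$. Then
$$P_\sigma(\{0\})H'(0)\le\int\chi H'\,dP_\sigma=\int(\chi p_Y+r)'\log p_Y=\int\chi'p_Y+\int r'\log p_Y.$$

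Here $r(y)=\int k_\sigma(y-x)(\chi(x)-\chi(y))\,P_\sigma(dx)$, so (4) gives $|r|\le C\sigma$ and $|r'|\le C$. Outside $[1/4,3/4]$, $r'$ is $O(\sigma^l\langle y\rangle^{-l})$ for every $l$, while $|\log p_Y|\le C(\langle y\rangle/\sigma)^\gamma$. Inside this interval, write $\log p_Y=\Lambda_\sigma-(F+\lambda c)$. Apply Lemma 9 to the first term and integrate the second by parts. It follows that $\int r'\log p_Y\to0$. On the other hand, $\int\chi'p_Y\to\int\chi'g<0$.

Finally, the magnification at $0$ satisfies $|\log p(y)|\le C\langle y\rangle^\gamma$ by (15) below. Hence $|H'(0)|=\sigma^{-1}\big|\int k'\log p\big|\le C/\sigma$. This proves $P_\sigma(\{0\})\ge\sigma/C$. ∎

*Proof of Case III.* Use units of $\sigma$, so that the input law $P$ lives on $[0,A]$ with $A$ small, and put $p=k*P$. The function $(|k'|*P)/p$ is locally integrable and grows polynomially. So $H'$ is locally absolutely continuous, and almost everywhere
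$$H''(x)=\int W(x,x')\,P(dx'),\qquad W(x,x')=\int\frac{k'(y-x)\,k'(y-x')}{p(y)}\,dy.$$

The last integrand is negative only between $x$ and $x'$. For $t=|x-x'|>0$, discard the $y$ at distance more than $Tt$ from this segment. For fixed $T$, and uniformly in $x,x'\in[0,A]$ as $A\to0$,
$$W(x,x')\ge\gamma^2k(0)\,t^{2\gamma-1}\Big(2\int_0^T\big(u(1+u)\big)^{\gamma-1}du-\mathrm B(\gamma,\gamma)-o(1)\Big),$$
where $\mathrm B$ is the beta function.

As $T\to\infty$, the integral diverges if $\gamma\ge1/2$. If $\gamma<1/2$, it tends to $\mathrm B(\gamma,1-2\gamma)=\mathrm B(\gamma,\gamma)/(2\cos\pi\gamma)$. In both cases a large $T$ makes the bracket positive for small $A$. Then $H-\lambda c$ is strictly convex, so equality in (3) is possible only at the endpoints. Both carry mass because the capacity is positive. ∎

### C. Discussion

Theorem 11 answers the question of [1] on generalized Gaussian noise. For even $\gamma$ there is no transition to a continuous input. For every other $\gamma$, and any concave power-law cost, lowering the noise takes the optimal input from two mass points to a law that is almost entirely absolutely continuous. At low noise, the distinction between concave and convex power laws disappears for every finite $\gamma$.

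Both classical discrete cases are fragile. Mixing Gaussian noise with an arbitrarily small proportion of Laplace noise puts the channel in Case II of Theorem 7. Deforming the top of the uniform density puts it in Case IIIc. These statements concern exact optimality, and finite constellations can still approach capacity.

Several questions remain. Our thresholds in $\sigma$ come from compactness and are not explicit, and we do not show that there is a single critical noise level. When $\hat k$ has zeros, we do not determine whether the profile $\rho$ of Lemma 10 actually oscillates. Heavy tails, continuous densities with several singular points, and vector noise with independent non-smooth coordinates lie outside our hypotheses.

## Appendix A. Proof of Lemma 5 (optimality conditions)

For any density $f$ and $\omega(y)=\langle y\rangle^{-d-1}$,
$$-f\log f\le f\log(1/\omega)+\omega,\qquad\text{so that}\qquad h(Z)\le C+(d+1)\,\mathbb E\log\langle Z\rangle. \tag{9}$$
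The feasible laws form a weakly compact set, and $P\mapsto k_\sigma*P$ is continuous into $L^1$. For fixed $\sigma$, the output densities are uniformly bounded and have bounded $a$-th moments. By (9), the tails of their entropy integrals are uniformly small. Thus $h(Y)$ is continuous and a maximizer exists.

Let $\mathcal H(b)$ be the maximal output entropy at budget $b$. It is concave and nondecreasing. Any supergradient $\lambda$ at $\bar c$ satisfies $\lambda(\mathbb Ec-\bar c)=0$ and has the stated maximizing property.

Differentiate along $(1-t)P_\sigma+t\delta_x$ at $t=0$. The difference quotients of $-u\log u$ are monotone, so monotone convergence gives $H(x)-h(Y)\le\lambda(c(x)-\mathbb Ec)$. This is (3). Both sides have the same integral against $P_\sigma$, which gives equality almost everywhere.

For $\sigma\le1$, (9) gives $\mathcal H(\bar c)\le C$. A uniform input on $\{x\in\Omega:c(x)<\bar c/2\}$ and the inequality $h(Y)\ge h(X)$ give $\mathcal H(\bar c/2)\ge-C$. Hence $\lambda$ and $F=\mathcal H(\bar c)-\lambda\bar c$ are bounded.

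If $m=P_\sigma(S)>0$, then $p_Y\ge m\,p_{Y|X\in S}$. Averaging the equality in (3) over $S$ gives
$$F+\lambda\,\mathbb E[c(X)\mid X\in S]\le\log(1/m)+h(Y\mid X\in S). \tag{10}$$
For $S=B(x,\sigma)$, the last term is at most $d\log\sigma+C$ by (9). So $m\le C\sigma^d$, and the decay of $k$ then gives $p_Y\le C$.

For $S=\{|x|>T\}$, we have $\mathbb E[\langle Y\rangle^a\mid X\in S]\le C/m$. Thus (9) and (10) give $\lambda\int_Sc\,dP_\sigma\le Cm\log(C/m)$, where $m\le CT^{-a}$. ∎

## Appendix B. Fourier multipliers and proof of Lemma 4

Suppose that a smooth symbol $b$ satisfies
$$|\partial^\beta b(\xi)|\le C_\beta\langle\xi\rangle^{s-\delta|\beta|}\qquad\text{for all }\beta, \tag{11}$$
and let $\kappa$ be its inverse Fourier transform. The transform of $z^{\beta'}\partial^\beta\kappa$ is integrable once $|\beta'|$ is large. Hence $\kappa$ is smooth off the origin, and
$$|\partial^\beta\kappa(z)|\le C_{\beta,l}\,|z|^{-l}\qquad\text{for $z\neq0$ and all sufficiently large }l. \tag{12}$$
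For hypoelliptic noise this applies to $k$ itself.

For such noise, choose a real even $\psi\in C_c^\infty$ equal to $1$ near $\{|\xi|\le\xi_0\}$. Let $\Psi$ and $Q$ be the Fourier multipliers with symbols $\psi$ and $q=(1-\psi)/\hat k$. Their kernels are real, and on tempered distributions
$$QK=Q^*K^*=I-\Psi,\qquad Q1=0.$$
By (2), $|q|\le C\langle\xi\rangle^s$ and $|\partial^\beta q|\le C_\beta(1+|q|)\langle\xi\rangle^{-\delta|\beta|}$. So the kernels of $Q$ and $Q^*$ satisfy (12).

Fix an integer $m>d+1+s/\delta$, and define
$$E(\varphi)=\|\varphi\|_1+\|Q^*\varphi\|_2^2,\qquad\theta=\frac{\delta}{2s+d+2\delta}.$$

**Lemma 12.** *Let $\chi$ be smooth and supported in a ball of radius one. The $L^2$ and $L^\infty$ norms of $Q\chi$ and $Q^*\chi$ are at most $C\|\chi\|_{C^m}$. If $E(\varphi)\le1$, then*
$$\|Q^*(\chi\varphi)-\chi Q^*\varphi\|_2\le C\|\chi\|_{C^m}\,E(\varphi)^{1/2+\theta}. \tag{13}$$

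*Proof.* The first claim follows from $|\hat\chi|\le C\|\chi\|_{C^m}\langle\xi\rangle^{-m}$. For the second, we show that
$$|q(\xi)-q(\eta)|\le C\langle\xi-\eta\rangle^{1+s/\delta}\,(1+|q(\eta)|)\,\langle\eta\rangle^{-\delta}.$$
If $|\xi-\eta|\le\langle\eta\rangle^\delta/2$, the gradient bound shows that $1+|q|$ changes by a bounded factor along the segment, and the mean value theorem applies. Otherwise $\langle\xi\rangle+\langle\eta\rangle\le C\langle\xi-\eta\rangle^{1/\delta}$, and the growth bound on $q$ suffices.

Young's inequality on the Fourier side now bounds the left side of (13) by $C\|\chi\|_{C^m}\|(1+|q|)\langle\eta\rangle^{-\delta}\hat\varphi\|_2$. Outside the support of $\psi$ we have $|q|\ge1$. Splitting the frequencies at $T\ge1$, the last norm is therefore at most
$$C\big(T^{-\delta}\|Q^*\varphi\|_2+T^{s+d/2}\|\varphi\|_1\big).$$
Take $T=E(\varphi)^{-1/(2s+d+2\delta)}$. ∎

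*Proof of Lemma 4.* Off the origin, $\hat k_0$ is smooth and homogeneous of degree $-d-\gamma$ [17, Sec. 7.1]. With a cutoff $\eta$ equal to $1$ near the origin, write $k=k_0+\eta k_1+k_2$. Then $k_2$ is smooth and $|\partial^\beta k_2|\le C_\beta\langle z\rangle^{\gamma-|\beta|}$. By (12), with the two variables exchanged, $\hat k_2$ and its derivatives decay faster than every power.

Split $z^\beta\eta k_1$ smoothly at $|z|=1/|\xi|$. Bound the transform of the inner part by its $L^1$ norm, and integrate the outer part by parts repeatedly. This gives $\partial^\beta\widehat{\eta k_1}(\xi)=O(|\xi|^{-d-\gamma'-|\beta|})$. Hence (2) holds with $\delta=1$ and any $s>d+\gamma$.

Let $d=1$. By homogeneity and $\hat k_0(-\xi)=\overline{\hat k_0(\xi)}$, a single zero off the origin forces $\hat k_0$ to be supported at the origin. Then $k_0$ is a polynomial. ∎

## Appendix C. Proof of Lemma 9 (flatness of the output)

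### A. Prerequisites

Consider an interior sequence. The constants below depend on it only through a bound on the centers.

From $v_n\ge0$, $p_n\le C$ and $V_n\to0$ we get $K^*|\log p_n|\le C$ on any fixed ball, for large $n$. Since $k$ is bounded below on some ball, a covering argument gives
$$\limsup_n\int_{B_R}|\log p_n|\le CR^d\qquad(R\ge1). \tag{14}$$

Next, $v(0)\ge0$ and Jensen's inequality give $1\le\int kp=\int K^*k\,d\mu$. The function $K^*k$ is bounded and rapidly decreasing, and $\mu$ is bounded on unit balls. So, for some constant $L_0$,
$$\mu(B_{L_0})\ge1/C. \tag{15}$$
This holds for all $\sigma\le1$ and all centers in a bounded part of $\overline\Omega$, including boundary points.

If $y$ is large and lies in a component of $\{|z|>z_0\}$ where $k$ is positive, then (15) gives $|\log p_n(y)|\le C|y|^M$. If $y$ is large and lies in a component where $k\equiv0$, then $k(y-x)=0$ for $|x|\le|y|/2$. Hence, for large $R$, all $|x|\le R$ and every $l$,
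$$\int_{|y|>2R}k(y-x)\,|\log p_n(y)|\,dy\le C_lR^{-l}. \tag{16}$$
For hypoelliptic noise, (12) gives the same bound with $|\partial^\beta k|$ in place of $k$.

### B. Proof of part 1

Put $\nu_n=\mu_n-dx$ and $e(R)=\limsup_n\int_{B_R}(p_n-1)\log p_n$. Let $\chi=\chi_*(\cdot/R)$, where $\chi_*\in C_c^\infty(B_1)$ is nonnegative and equals $1$ on $B_{1/2}$. Then
$$K(\chi\nu_n)=\chi\,(p_n-1)+r_n,\qquad r_n(y)=\int k(y-x)\big(\chi(x)-\chi(y)\big)\,\nu_n(dx).$$
By (6),
$$0\ge-\int\chi v_n\,dx=\int\chi v_n\,d\nu_n=\int\log p_n\;K(\chi\nu_n)\,dy+o(1).$$
Together with (16), this yields
$$e(R/2)\le\limsup_n\int_{B_{2R}}|r_n|\,|\log p_n|+CR^{-1}. \tag{17}$$

Since $|r_n|\le C/R$, (14) gives $e(R)\le CR^{d-1}$. We also have $|\log t|\le\varepsilon+C_\varepsilon(t-1)\log t$. For compact $S\subset\Omega$, it follows that
$$\limsup_{\sigma\to0}\ \sup_{x_0\in S}\ \frac1{|B_R|}\int_{B_R}|\Lambda_\sigma(x_0+\sigma y)|\,dy\le\varepsilon+\frac{C_\varepsilon}R.$$
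Integrate over $x_0$, and let $R\to\infty$ and then $\varepsilon\to0$. This shows that $\Lambda_\sigma\to0$ in $L^1_{\rm loc}(\Omega)$.

Take any sequence $\sigma\to0$ along which $\lambda\to\lambda_0$ and $F\to F_0$, and put $g=e^{-F_0-\lambda_0c}\,1_\Omega$. Then $p_Y\to g$ locally in measure, both on $\Omega$ and off $\overline\Omega$. The densities $p_Y$ are bounded and tight, and $|\partial\Omega|=0$. So $p_Y\to g$ in $L^1$, and $P_\sigma\to g\,dx$ weakly.

Consequently $\int cg\le\bar c$. If $\lambda_0>0$, equality holds, because eventually $\mathbb Ec=\bar c$ and (4) gives uniform integrability. Every feasible density $f$ on $\Omega$ now satisfies
$$h(f)\le-\int f\log g\le F_0+\lambda_0\bar c=h(g),$$
with equality only if $f=g$. Thus $g$ is the unique entropy maximizer and does not depend on the sequence. ∎

### C. Proof of part 2

Put $k_\beta(z)=(-z)^\beta k(z)$. Taylor's formula for $\chi$ gives
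$$r_n=\sum_{1\le|\beta|\le d}\frac{\partial^\beta\chi}{\beta!}\,(k_\beta*\nu_n)+O(R^{-d-1}).$$
Since $\hat k$ has no zero, $k_\beta*\nu_n=T_\beta(p_n-1)$, where $T_\beta$ has symbol $\hat k_\beta/\hat k$. This symbol satisfies (11) with $s=0$. So $T_\beta$ is bounded on $L^2$. By (12), the values of $p_n-1$ outside $B_{3R}$ contribute $O(R^{-d-1})$ on $B_{2R}$. On that ball, therefore, $r_n$ is $O(R^{-d-1})$ plus a function whose $L^2$ norm is at most $CR^{-1}\|p_n-1\|_{L^2(B_{3R})}$.

We insert this into (17), using $(p_n-1)^2\le C(p_n-1)\log p_n$. Where $p_n\ge1/2$, we use $|\log p_n|^2\le C(p_n-1)\log p_n$, the Cauchy–Schwarz inequality and (14). Where $p_n<1/2$, we use $|\log p_n|\le2(p_n-1)\log p_n$ and $|r_n|\le C/R$. The result is
$$e(R/2)\le CR^{-1}e(3R)+CR^{-1}.$$
Starting from $e(R)=O(R^{d-1})$, $d$ applications give $e(R)=O(R^{-1})$. Since $e$ is nonnegative and nondecreasing, it vanishes. Hence the sequence is flat. ∎

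## Appendix D. Proof of Lemma 10 (flatness forces a density)

*Step A: The limit.* Pass to a subsequence with $\mu_n\to\mu_\infty$ vaguely. Since $p_n\to1$ in $L^1_{\rm loc}$, we have $K\mu_\infty=1$. Hence
$$\mu_\infty=\Psi\mu_\infty+Q1=\Psi\mu_\infty.$$
So $\mu_\infty$ has a bounded band-limited density $\rho$, which is real analytic. If $\hat k$ has no zero, then $K(\rho-1)=0$ gives $\rho\equiv1$.

The density $k$ is continuous off the origin. Choose $\tilde k\in C_c$ with $0\le\tilde k\le k$ and $\|k-\tilde k\|_1\|\rho\|_\infty\le1/4$. Then $p_n\ge\tilde k*\mu_n$, and $\tilde k*\mu_n\to\tilde k*\rho\ge3/4$ locally uniformly. So $1/2\le p_n\le C$ on any fixed ball for large $n$, and $\log p_n\to0$ in $L^2_{\rm loc}$.

*Step B: The iteration scheme.* Fix a point where $\rho>0$. Choose a ball $D_0$ around it, of radius $r\le1$, on which $\rho\ge2\rho_*>0$. Let $D_l$, $D_\infty$ and $D'$ be the concentric balls of radii $r(1+2^{-l})/2$, $r/2$ and $r+1$. By a finite covering of $S$, it suffices to prove the lemma on $D_\infty$.

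Choose $\chi_l\in C_c^\infty(D_l)$ with $0\le\chi_l\le1$ and $\|\chi_l\|_{C^m}\le C2^{lm}$, such that $\chi_l=1$ within distance $r2^{-l-3}$ of $D_{l+1}$. From now on we drop the index $n$. For $j\ge0$ define
$$\begin{aligned}v_j&=\chi_{2j}v,& w_j&=Q^*v_j,& E_j&=E(v_j),\\ f_j&=\log p-w_j\ \text{ on }D_{2j+1},\quad& u_j&=\chi_{2j+1}(p-e^{f_j}),\quad&\rho_j&=\mu-Qu_j\ \text{ on }D_{2j+2}.\end{aligned} \tag{18}$$
The steps below show inductively that $w_j\in L^2$, that $f_j$ is smooth, and that the distribution $\rho_j$ is a continuous function. The pair $(f_j,\rho_j)$ is the smooth background, and $E_j$ measures the remaining slack.

*Step C: The initial values.* Put $\ell=1_{D'}\log p$, so that $\ell\to0$ in $L^1\cap L^2$ as $n\to\infty$. On $D_0$,
$$v=K^*\ell+b,\qquad b=K^*(1_{\mathbb R^d\setminus D'}\log p)+V.$$
Flatness, the smoothness of $k$ off the origin and (16) show that $b\to0$ on $D_0$ with all derivatives. In particular, $v$ is continuous there.

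Since $Q^*K^*\ell=\ell-\Psi\ell$, we have $E(K^*\ell)\to0$. Lemma 12 then gives $E_0\to0$. On $D_1$,
$$f_0=\Psi\ell+Q^*\big((1-\chi_0)K^*\ell\big)-Q^*(\chi_0b).$$
By (12), $f_0$ is smooth and tends to zero with all derivatives. Finally, $\mu=\Psi\mu+Q(p-1)$, so that on $D_2$
$$\rho_0=\Psi\mu+Q\big((1-\chi_1)(p-1)\big)+Q\big(\chi_1(e^{f_0}-1)\big).$$
The first term tends to $\rho$ uniformly. The second tends to zero uniformly by (12), because $p-1$ is bounded and tends to zero in $L^1_{\rm loc}$. The third tends to zero by Lemma 12. Thus $\rho_0$ is continuous and converges to $\rho$ uniformly on $D_2$.

*Step D: One step of the iteration.* Assume that
$$E_j\le1,\qquad\|f_j\|_{C^m(D_{2j+1})}\le1,\qquad\rho_j\ge\rho_*\ \text{ on }D_{2j+2}. \tag{19}$$
The constants in this step are independent of $j$ and $n$.

Write $\chi=\chi_{2j+2}$, so that $v_{j+1}=\chi v_j$. By (13),
$$w_{j+1}=\chi w_j+\Gamma,\qquad\|\Gamma\|_2\le C^{j+1}E_j^{1/2+\theta}.$$
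On $D_{2j+1}$ we have $p=e^{f_j+w_j}$. Hence $p-e^{f_j}=\tau w_j$, where $\tau$ lies between $p$ and $e^{f_j}$. In particular $1/3\le\tau\le C$ and $\|u_j\|_2\le CE_j^{1/2}$.

Test the identity $\mu=\rho_j+Qu_j$ against $v_{j+1}$. This is justified by mollification, because $v_{j+1}\in C_c(D_{2j+2})$ and $Q^*v_{j+1}\in L^2$. Since $v=0$ $\mu$-almost everywhere,
$$0=\int v_{j+1}\rho_j+\int\chi\tau w_j^2+\int\Gamma u_j.$$
As $v_{j+1}\ge0$, it follows that
$$\rho_*\|v_{j+1}\|_1+\tfrac13\|\chi w_j\|_2^2\le C^{j+1}E_j^{1+\theta}.$$
Together with the bound on $\Gamma$, this gives
$$E_{j+1}\le C_0^{\,j+1}E_j^{1+\theta}. \tag{20}$$

Next we update the background, enlarging $C_0\ge1$ if necessary. On $D_{2j+3}$ we have $f_{j+1}-f_j=Q^*((1-\chi)v_j)$. The function $(1-\chi)v_j$ vanishes within distance $r2^{-2j-5}$ of that ball. By (12), $f_{j+1}$ is smooth and
$$\|f_{j+1}-f_j\|_{C^m(D_{2j+3})}\le C_0^{\,j+1}E_j. \tag{21}$$

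On $D_{2j+4}$,
$$\rho_{j+1}-\rho_j=Q\big((1-\chi_{2j+3})u_j\big)+Q\big(\chi_{2j+3}(e^{f_{j+1}}-e^{f_j})\big).$$
Apply (12) to the first term, and Lemma 12 with (21) to the second. Provided that $\|f_{j+1}\|_{C^m(D_{2j+3})}\le1$, this difference is continuous and
$$\sup_{D_{2j+4}}|\rho_{j+1}-\rho_j|\le C_0^{\,j+1}E_j^{1/2}. \tag{22}$$

*Step E: Conclusion.* Put $\Theta=\max\{C_0^{1/\theta},4C_0^2\}$. For large $n$, Step C gives $C_0\Theta E_0^\theta\le1$. As long as (19) holds, (20) then gives $E_j\le E_0\Theta^{-j}$ by induction. The right sides of (21) and of (22) each sum to at most $2C_0E_0^{1/2}$, which tends to zero as $n\to\infty$. Since $f_0\to0$ and $\rho_0\to\rho\ge2\rho_*$, condition (19) persists for all $j$ once $n$ is large.

Fix such an $n$ and let $j\to\infty$. Then $u_j\to0$ in $L^2$, and $\rho_j$ converges uniformly on $D_\infty$. By (18), $\mu$ has a continuous density on $D_\infty$. This density is at least $\rho_*$ and lies within $2C_0E_0^{1/2}$ of $\rho_0$. It therefore converges uniformly to $\rho$ as $n\to\infty$.

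Finally, $\int_{D_\infty}v\le E_j$ for every $j$, so $v=0$ on $D_\infty$. By (12), $w_0$ is smooth there. Hence $p=e^{f_0+w_0}$ is smooth on $D_\infty$, and so is $\mu=\Psi\mu+Q(p-1)$. ∎

## References

[1] J. Stapmanns, L. Eilers, C. Dias, T. Kühn, and J.-P. Pfister, "Phase transitions of the additive uniform noise channel with peak amplitude and cost constraint," *IEEE Trans. Inf. Theory*, vol. 72, no. 7, pp. 4565–4586, 2026; arXiv:2510.12427.

[2] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, pp. 203–219, 1971.

[3] A. Tchamkerten, "On the discreteness of capacity-achieving distributions," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, pp. 2773–2778, 2004.

[4] J. Fahs and I. Abou-Faycal, "On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, pp. 1178–1198, 2018.

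[5] V. Zambianchi, E. Paolini, and D. Dardari, "Capacity achieving peak power limited probability measures: Sufficient conditions for finite discreteness," arXiv:1411.2364, 2014.

[6] W. Oettli, "Capacity-achieving input distributions for some amplitude-limited channels with additive noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 372–374, 1974.

[7] L. Fan, J. Zou, J. Gao, and J. Wang, "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

[8] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 4–18, 1996.

[9] Y.-L. Tsai, C. Rose, R. Song, and I. S. Mian, "An additive exponential noise channel with a transmission deadline," in *Proc. IEEE ISIT*, 2011.

[10] Y. Zhang, "Capacity of uniform noise channels under average input power constraints," arXiv:2607.14352, 2026.

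[11] A. Dytso, R. Bustin, H. V. Poor, and S. Shamai, "On additive channels with generalized Gaussian noise," in *Proc. IEEE ISIT*, 2017.

[12] H. Brézis, "Solutions à support compact d'inéquations variationnelles," *Séminaire Jean Leray*, no. 1, exp. 3, 1973–1974.

[13] F. Bernis, "Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension n," *Comm. Partial Differential Equations*, vol. 9, no. 3, pp. 271–312, 1984.

[14] E. De Giorgi, "Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari," *Mem. Accad. Sci. Torino*, vol. 3, pp. 25–43, 1957.

[15] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, pp. 931–954, 1958.

[16] L. Hörmander, "Pseudo-differential operators and hypoelliptic equations," *Proc. Sympos. Pure Math.*, vol. 10, pp. 138–183, 1967.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
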